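\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,float,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\Lik}{\mathcal L}
\newcommand{\bt}{\bm\theta}
\newcommand{\ba}{\bm\alpha}
\newcommand{\orc}{\mathrm{or}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Cov}{Cov}

\title{Multi-Attribute Preferences: Optimal Transfer without Similarity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study transfer learning in the multi-attribute Bradley--Terry model when nothing is assumed about the relation between the primary and the secondary attributes. Our benchmark is the best procedure that does not use the names of the objects, chosen separately for each true parameter. It covers pooling, screening, reversal and shrinkage with ideal tuning. We prove that a single procedure, the Bayes rule for a Dirichlet process prior, attains this benchmark asymptotically and uniformly over all bounded log-worths. With $M$ objects, a fixed number of attributes and a constant average number of comparisons per object, its regret in held-out primary log-loss is at most $M^{-1/2}$ up to logarithmic factors. Its regret in squared error also vanishes. For a sufficiently large fixed number of attributes, we show that the rate $M^{-1/2}$ cannot be improved, in contrast with the rate $M^{-1}$ for the classical normal means problem. The upper bounds rest on a compression theorem: after averaging over labels, $M$ arbitrary objects have almost the same likelihood as polylogarithmically many types of object, on every sparse data set. The log-loss bound extends to partial rankings and to dependent answers from the same respondent.
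\end{abstract}

\section{Introduction}
Many preference studies record several attributes of the same objects, although only one of them, usually overall preference, is to be estimated. Hermes et al.\ (2024) formulated this as a transfer-learning problem for the Bradley--Terry model (Bradley \& Terry, 1952). Their Trans-BT method pools the primary attribute with similar secondary attributes and then applies a ridge correction. Their guarantees require the informative attributes to be known and the pooled probabilities to follow a Bradley--Terry model exactly. The bounds improve in order on primary-only estimation only when the pooled discrepancy vanishes. They leave open the data-driven choice of attributes, the removal of the compatibility condition and the theory for partial rankings.

Statistical work on transfer typically begins by choosing a notion of relatedness. Examples are closeness in norm (Li et al., 2022; Tian \& Feng, 2023; Chakraborty \& Maity, 2026) and, for comparisons made by many judges, a shared linear subspace (Wang et al., 2026). Attributes need not be related in either way. Consumers may like a food that is neither too firm nor too soft. Firmness then determines overall preference while being far from it, and possibly uncorrelated with it. We therefore ask whether one procedure can extract all the usable information in the secondary attributes, whatever form it takes.

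Compound decision theory (Robbins, 1951) makes this question precise. A procedure is equivariant if renaming the objects renames its output in the same way. For each fixed parameter there is a best equivariant procedure, and the aim is to match it without knowing the parameter. For independent normal observations with bounded means, this is possible with regret $M^{-1}$ per coordinate, up to logarithmic factors (Jiang \& Zhang, 2009; Greenshtein \& Ritov, 2009; Polyanskiy \& Wu, 2021; see also Han \& Niles-Weed, 2024). Hierarchical Bayes solutions are studied by Datta (1991) and Ignatiadis and Kankanala (2026). In this theory each observation involves one unknown, and the oracle is approximated by a rule that treats the coordinates separately. A comparison involves two unknowns, so that reduction is not available.

For paired comparisons, sharp theory for the maximum likelihood estimator requires a growing number of comparisons per object (Chen et al., 2019; Gao et al., 2023). Empirical Bayes methods (Ragain et al., 2018; Gu \& Koenker, 2022), message passing with a given prior (Cantwell \& Moore, 2022) and clustering priors (Santi \& Friel, 2025) have also been proposed. We know of no earlier guarantee against the best equivariant procedure for sparse comparisons, even with one attribute.

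We give such a guarantee, with no condition linking the attributes. The procedure is an ordinary Bayes rule, but the guarantee is frequentist and holds at every bounded parameter. We also determine the worst-case price of not knowing how the attributes are related. In held-out log-loss it is $M^{-1/2}$ up to logarithmic factors, once the number of attributes exceeds an absolute constant. This rate is slower than the classical one because, with several attributes, the oracle can pass abruptly from partial to almost complete knowledge of the objects.

Section \ref{sec:method} defines the model, the oracle and the proposed procedure. Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} discusses their limits. The Supplementary material contains the extension to partial rankings and all proofs.

\section{Methodology}\label{sec:method}
There are $M\ge3$ objects, a primary attribute $s=0$ and secondary attributes $s=1,\ldots,S$. We write $[M]=\{1,\ldots,M\}$, $\sigma(x)=(1+e^{-x})^{-1}$ and $\X=[-B,B]^{S+1}$, where $B\ge1$. The Kullback--Leibler divergence between two Bernoulli distributions is $\kl(p,p')$, and Pinsker's inequality gives $\kl(p,p')\ge2(p-p')^2$. Positive constants $c$ and $C$ may change between lines. Unless stated otherwise, they depend only on $B$.

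\subsection{Bradley--Terry}
Object $j$ has a \emph{profile} $\theta_j=(\theta_{j0},\ldots,\theta_{jS})\in\X$ of log-worths. The profiles are the rows of $\bt\in\X^M$. A comparison of the ordered pair $(j,l)$ on attribute $s$ has outcome $y=1$ if $j$ is preferred and $y=-1$ otherwise. The likelihood of a data set $\D$ is
\[
\Lik_\D(\bt)=\prod_{(j,l,s,y)\in\D}\sigma\{y(\theta_{js}-\theta_{ls})\}.
\]
The quantities of interest are the centred primary log-worths and the primary preference probabilities,
\[
\alpha_j(\bt)=\theta_{j0}-\frac1M\sum_l\theta_{l0},\qquad p_{jl}(\bt)=\sigma(\theta_{j0}-\theta_{l0}).
\]
The true parameter is $\bt^*$, and $\ba^*=\ba(\bt^*)$. The compared pairs are sampled uniformly, as specified in Assumption \ref{ass:design}.

\subsection{Transfer learning}
We assess an estimator $\tilde\ba$ by its mean squared error. We assess a predictor $\tilde p$ by its expected negative log-likelihood on a held-out primary comparison, the criterion with which Hermes et al.\ (2024) screen attributes. With $p^*=p(\bt^*)$, the two risks are
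\[
R_2(\tilde\ba,\bt^*)=\frac1M\E\|\tilde\ba-\ba^*\|_2^2,\qquad
R(\tilde p,\bt^*)=-\frac1{M^2}\sum_{j,l}\E\{p^*_{jl}\log\tilde p_{jl}+(1-p^*_{jl})\log(1-\tilde p_{jl})\}.
\]
A procedure is \emph{equivariant} if permuting the object labels in $\D$ permutes its output accordingly, in distribution if it is randomised. Let $R_2^*(\bt^*)$ and $R^*(\bt^*)$ be the smallest risks of equivariant procedures at $\bt^*$. The \emph{regret} of a procedure is its risk minus this minimum. The minimum is taken separately for each $\bt^*$. A competitor may therefore be built with knowledge of which attributes are useful, how they determine the primary one, and even the full list of profiles. It only lacks the assignment of profiles to objects.

For a permutation $\tau$, let $\bt_\tau$ have rows $\theta_{\tau(1)},\ldots,\theta_{\tau(M)}$. Define the symmetrised likelihood
\[
\bar\Lik_\D(\bt)=\frac1{M!}\sum_\tau\Lik_\D(\bt_\tau).
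\]

\begin{algorithm}[H]
\caption{Oracle transfer}\label{alg:oracle}
\textbf{Input:} Data $\D$ on all attributes and the unordered list of rows of $\bt^*$\\
\textbf{Output:} $\ba^\orc$ and $p^\orc$
\begin{algorithmic}[1]
\STATE Give each $\bt^*_\tau$ a weight proportional to $\Lik_\D(\bt^*_\tau)$, and let $\langle\cdot\rangle_*$ denote the weighted average.
\STATE Set $\ba^\orc=\langle\ba\rangle_*$ and $p^\orc=\langle p\rangle_*$.
\end{algorithmic}
\end{algorithm}

\noindent Let $\Eb$ denote expectation when the rows of $\bt^*$ are shuffled uniformly before the data are generated, and let $(J,L)$ be an independent uniform pair. Algorithm \ref{alg:oracle} computes posterior means in this experiment. Hence, for any procedures,
\begin{align}
\frac1{M!}\sum_\tau R(\tilde p,\bt^*_\tau)&=R(p^\orc,\bt^*)+\Eb\kl(p^\orc_{JL},\tilde p_{JL}),\label{eq:id1}\\
\frac1{M!}\sum_\tau R_2(\tilde\ba,\bt^*_\tau)&=R_2(\ba^\orc,\bt^*)+\frac1M\Eb\|\tilde\ba-\ba^\orc\|_2^2.\label{eq:id2}
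\end{align}
Here we used that the oracle is equivariant and that an equivariant procedure has the same risk at every $\bt^*_\tau$. These two facts also show that Algorithm \ref{alg:oracle} attains $R^*(\bt^*)$ and $R_2^*(\bt^*)$.

\subsection{Unknown relation between the attributes}
We replace the list of profiles by a prior $\Pi$ on $\X^M$. Profiles are generated in turn. With probability $1/j$, profile $\theta_j$ is a fresh uniform draw from $\X$; otherwise it copies a uniformly chosen earlier profile. This is the law of a sample from a Dirichlet process with unit concentration and uniform base measure (Blackwell \& MacQueen, 1973). Write $Q_\D=\int\Lik_\D\,d\Pi$ for the marginal likelihood.

\begin{algorithm}[H]
\caption{Universal transfer}\label{alg:dp}
\textbf{Input:} Data $\D$ on all attributes and the bound $B$\\
\textbf{Output:} $\hat\ba$ and $\hat p$
\begin{algorithmic}[1]
\STATE Form the posterior $\Lik_\D(\bt)\Pi(d\bt)/Q_\D$, and let $\langle\cdot\rangle_\Pi$ denote its expectation.
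\STATE Set $\hat\ba=\langle\ba\rangle_\Pi$ and $\hat p=\langle p\rangle_\Pi$.
\end{algorithmic}
\end{algorithm}

\noindent Algorithm \ref{alg:dp} is equivariant and is defined for every data set. It does not pool or select attributes. Transfer occurs because objects that look alike on the secondary attributes tend to share a profile, and hence their primary comparisons. Standard Markov chain samplers apply to the posterior (Neal, 2000). Our results concern the exact posterior.

\section{Statistical properties}\label{sec:theory}
We use the following two assumptions throughout this section.

\begin{assumption}\label{ass:design}
For each attribute $s$, the number of comparisons is Poisson with mean $n_s$. Each comparison uses a uniform pair from $[M]^2$ and follows the Bradley--Terry model. Counts and comparisons are independent. We assume $n_0\ge1$ and $d:=\sum_{s=0}^Sn_s/M\le M$.
\end{assumption}

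\begin{assumption}\label{ass:box}
The true parameter is an arbitrary fixed element $\bt^*$ of $\X^M$.
\end{assumption}

\noindent Assumption \ref{ass:design} is the Poisson form of an Erd\H{o}s--R\'enyi design. Pairs with $j=l$ give uninformative coin flips and are kept to simplify formulas. The comparison graphs may be disconnected. Define
\[
K_M=\{C_0(d+\log M)\log M\}^{S+1}\log^3M,
\]
where $C_0$ is a sufficiently large constant depending only on $B$.

\subsection{Rate of convergence}

\begin{theorem}[Held-out regret]\label{thm:upper}
For every $\bt^*\in\X^M$,
\begin{equation}\label{eq:upper}
\boxed{\,R(\hat p,\bt^*)\le R^*(\bt^*)+\frac{K_M}{\sqrt{n_0}}.\,}
\end{equation}
Moreover, if $\rho_n$ is the regret of $\hat p$ given exactly $n$ primary comparisons, then $\sum_{n<2n_0}\rho_n\le K_M$.
\end{theorem}

\noindent For fixed $S$ and $n_s\asymp M$, the regret is at most $M^{-1/2}$ up to logarithmic factors. The second statement shows that at most sample sizes it is as small as $M^{-1}$, again up to such factors.

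\begin{theorem}[$\ell_2$ regret]\label{thm:l2}
Suppose that $n_0\ge M$ and $K_M/\sqrt{n_0}\le M^{-1/4}$. Then, for every $\bt^*\in\X^M$,
\[
R_2(\hat\ba,\bt^*)\le R_2^*(\bt^*)+r_M,\qquad r_M:=CM^{-c/\log\log M}.
\]
\end{theorem}

\noindent The remainder $r_M$ is smaller than every power of $1/\log M$. For polylogarithmic $d$, it is therefore negligible against $1/d$, the sampling error of pooling identical attributes.

\begin{corollary}[Comparison with Trans-BT]\label{cor:trans}
Under the conditions of Theorem \ref{thm:l2}, let $\tilde\ba$ be the primary-only estimator, the pooled estimator, or the Oracle or Discovery Trans-BT estimator of Hermes et al.\ (2024), set to zero when undefined. The informative set, the reversed attributes and the tuning constants may be chosen using $\bt^*$. Then $R_2(\hat\ba,\bt^*)\le R_2(\tilde\ba,\bt^*)+r_M$.
\end{corollary}

\noindent In particular, negative transfer costs at most $r_M$. The next corollary gives a gain that needs neither closeness nor linearity.

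\begin{corollary}[Nonlinear transfer]\label{cor:nonlinear}
Under the conditions of Theorem \ref{thm:l2}, for every $f:[-B,B]^S\to\mathbb R$ satisfying $|f(u)-f(u')|\le\sum_s\ell_s|u_s-u'_s|$,
\[
R_2(\hat\ba,\bt^*)\le\frac2M\sum_j\{\alpha_j^*-f(\theta^*_{j1},\ldots,\theta^*_{jS})\}^2+C\Big(\sum_{s=1}^S\ell_s\sqrt{M/n_s}\Big)^2+r_M.
\]
\end{corollary}

\noindent Thus, if overall preference is an unknown Lipschitz function of well-measured attributes, it is estimated consistently from a bounded average number of primary comparisons per object.

\subsection{Lower bounds}
Define the minimax regret, with the infimum over all predictors, by
\[
\mathcal R_M=\inf_{\tilde p}\sup_{\bt^*\in\X^M}\{R(\tilde p,\bt^*)-R^*(\bt^*)\}.
\]

\begin{theorem}[Optimality of the rate]\label{thm:lower}
There are absolute constants $S_0$, $c$ and $C$ with the following property. For all $S\ge S_0$ and all sufficiently large $M$, there is an $n\in[cM,CM]$ such that the design $n_0=\cdots=n_S=n$ has
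\[
\mathcal R_M\ge cM^{-1/2}.
\]
\end{theorem}

\noindent For each fixed $S\ge S_0$, Theorems \ref{thm:upper} and \ref{thm:lower} therefore give
\[
\sup_{cM\le n\le CM}\mathcal R_M=M^{-1/2+o(1)}.
\]
In the proof, the only unknown feature of the list of profiles is whether one attribute is pure noise or very weakly informative. At a critical sample size, this single bit is worth order $M^{-1/2}$ in risk.

The number of attributes may also grow. When every $n_s=M$, the bounds in Theorems \ref{thm:upper} and \ref{thm:l2} tend to zero for $S\le\log M/(9\log\log M)$. For held-out regret, this range is optimal up to a factor of order $\log\log M$.

\begin{proposition}[Too many attributes]\label{prop:many}
If every $n_s=M$ and $S\ge C\log M$ for a sufficiently large absolute constant $C$, then $\mathcal R_M\ge c$ for all sufficiently large $M$.
\end{proposition}

\subsection{Compression of the likelihood}
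The upper bounds follow from a deterministic statement.

\begin{theorem}[Compression]\label{thm:compress}
Let $\Delta\ge1$ and $T=(C\Delta\log M)^{S+1}\log^2M$. For every $\bt\in\X^M$ there is a $\bt^\circ\in\X^M$ with at most $T$ distinct rows such that
\begin{equation}\label{eq:compress}
|\log\bar\Lik_\D(\bt)-\log\bar\Lik_\D(\bt^\circ)|\le1/M
\end{equation}
for every data set $\D$ in which each object takes part in at most $\Delta$ comparisons. For the same data sets,
\begin{equation}\label{eq:dominate}
\log\{\bar\Lik_\D(\bt)/Q_\D\}\le T\log(M\Delta).
\end{equation}
\end{theorem}

\noindent The same $\bt^\circ$ serves for all graphs and all outcomes. Rounding the profiles to a grid is not enough for our purposes. With $N$ comparisons, it bounds the expectation of the left side of \eqref{eq:dominate} by about $N^{(S+1)/(S+3)}$, which is at least $\sqrt N$ as soon as $S\ge1$.

Instead we match moments, as is done for mixtures of independent observations (Ghosal \& van der Vaart, 2001). To carry this over to a sum over permutations of interacting terms, we use the interpolation method of Barvinok (2016). The sum has no complex zeros near a constant configuration within each grid cell, so its logarithm is determined, up to a small error, by a few symmetric polynomials.

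\section{Conclusion}\label{sec:conclusion}
With many objects and few attributes, the relation between the attributes does not have to be specified. One Bayes rule does asymptotically as well as any equivariant method designed for the true parameter. An informative set, a compatibility condition and a vanishing discrepancy are all unnecessary, and the worst-case rate in held-out log-loss is optimal up to logarithmic factors.

The results have limits. The bounds are informative only for large $M$, and we report no numerical experiments. We do not prove that the posterior can be sampled in polynomial time, nor that the remainder in Theorem \ref{thm:l2} is sharp. The constant $S_0$ is large, and the minimax regret with one or two attributes remains open.

\appendix
\section*{Supplementary material}

\section{Extension to partial rankings and dependent attributes}
Suppose that the number of respondents is Poisson with mean $n\in[1,M^2]$. Each respondent independently receives a uniform ordered $m$-tuple of distinct objects, where $m\ge2$. The answer $y$ lies in a finite set and has probability $\psi_\zeta(y\mid\theta_{j_1},\ldots,\theta_{j_m})$. The nuisance parameter $\zeta$ lies in a fixed cube $\mathcal Z$ and is unknown. We assume that each $\psi_\zeta(y\mid\cdot)$ is positive and jointly real-analytic in the profiles and $\zeta$, on a neighbourhood of $\X^m\times\mathcal Z$.

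An answer may consist of one Plackett--Luce ranking per attribute, or of repeated comparisons of one pair on all attributes. It may also consist of dependent comparisons, as in the following log-linear model of the kind used by Dittrich et al.\ (2006):
\[
\psi_\zeta(y\mid x,x')\propto\exp\Big\{\frac12\sum_sy_s(x_s-x'_s)+\sum_{s<s'}\zeta_{ss'}y_sy_{s'}\Big\}.
\]
We run Algorithm \ref{alg:dp} with this likelihood and an independent uniform prior on $\zeta$.

\begin{theorem}\label{thm:general}
Consider log-loss for a fixed function of a new answer, such as its primary ranking. For every $(\bt^*,\zeta^*)$, the regret of the posterior predictive distribution against the best equivariant predictor is at most
\[
\{C(n/M+\log M)\log M\}^{S+1}\log^3M/\sqrt n,
\]
where $C$ depends only on $B$ and the family $\psi$.
\end{theorem}

\section{Proofs}
We first prove Theorem \ref{thm:compress} and deduce the held-out bounds. We then treat squared error and, finally, the lower bounds.

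\subsection{Compression}
The first lemma is a version, for factors of $m$ variables and several colour classes, of the zero-freeness theorem of Barvinok and Sober\'on (2016). Its proof follows their strategy of induction over partial assignments.

Let $V$ and $W$ be finite coloured sets in which each colour occurs equally often. Let $\Omega$ be the set of colour-preserving bijections $\tau:V\to W$, and let $k_v$ be the size of the colour class of $v\in V$. Let $h_a:\Omega\to\mathbb C$ be finitely many functions. Suppose that $h_a$ depends only on the restriction of $\tau$ to a set $V_a$ with $|V_a|\le m$, where $m\ge2$. Put
\[
Z=\sum_{\tau\in\Omega}\exp\sum_ah_a(\tau),
\]
and let $Z_{v\to i}$ be the part of this sum in which $\tau(v)=i$.

\begin{lemma}\label{lem:zero}
Suppose that $\sum_{a:\,v\in V_a}\|h_a\|_\infty\le1/(50m)$ for every $v$. Then $Z\ne0$, and $|Z_{v\to i}|\le(1+1/m)|Z|/k_v$ for all $v$ and $i$ of the same colour.
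\end{lemma}
\begin{proof}
We use induction on $|V|$, the case $V=\varnothing$ being trivial. Fixing a value of $\tau$ gives a smaller instance that satisfies the hypothesis. In any smaller instance, $\sum_i|Z_{v\to i}|\le(1+1/m)|Z|$. Fixing coordinates one at a time therefore gives, in any smaller instance,
\begin{equation}\label{eq:complexmean}
\Big|\frac1Z\sum_\tau f(\tau)\exp\sum_ah_a(\tau)\Big|\le(1+1/m)^m\|f\|_\infty\le e\|f\|_\infty
\end{equation}
whenever $f$ depends on at most $m$ coordinates.

Now fix $v$ and $i$ of the same colour. By induction, $Z_{v\to i}\ne0$, which settles the case $k_v=1$. Otherwise take $i'\ne i$ and $u\ne v$ of that colour. The sums $Z_{v\to i,u\to i'}$ and $Z_{v\to i',u\to i}$ run over the same bijections from $V\setminus\{u,v\}$ to $W\setminus\{i,i'\}$. Their functions $h_a$ differ only when $V_a$ contains $u$ or $v$.

Interpolate linearly between the two families of functions. Each intermediate family satisfies the hypothesis, so its sum is nonzero. By \eqref{eq:complexmean}, the logarithmic derivative of the sum has modulus at most $4e/(50m)<0.22/m$. Since $|e^z-1|\le|z|e^{|z|}$,
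\[
|Z_{v\to i',u\to i}-Z_{v\to i,u\to i'}|\le\frac1{4m}|Z_{v\to i,u\to i'}|\le\frac1{4m}\cdot\frac{1+1/m}{k_v-1}|Z_{v\to i}|.
\]
Summing over the $k_v-1$ choices of $u$ gives $|Z_{v\to i'}-Z_{v\to i}|\le|Z_{v\to i}|/(m+1)$. Summing over $i'$ then gives $|Z|\ge k_v\frac m{m+1}|Z_{v\to i}|>0$.
\end{proof}

\noindent Call a function on $\X^m$ \emph{$A$-regular} if it extends holomorphically to the complex points within $\ell_\infty$ distance $1/A$ of $\X^m$ and is $A$-Lipschitz there in that norm. We take $A\ge1$. The derivative of $\log\sigma(z)$ is $(1+e^z)^{-1}$, which has modulus at most one for $|\mathrm{Im}\,z|\le1$. The log-likelihood of a Bradley--Terry comparison is thus $2$-regular, with $m=2$.

We prove Theorem \ref{thm:compress} for any observations whose log-likelihoods $\varphi_a$ are $A$-regular functions of $m$ profiles. The constant $C$ then depends on $A$, $B$ and $m$.

\begin{proof}[Proof of Theorem \ref{thm:compress}]
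Write $D=S+1$. A data set as in the theorem contains at most $M\Delta$ observations.

\emph{Step 1: rounding.} Divide $\X$ into $r_0^D$ cubic cells of side $w=2B/r_0$, where $r_0=\lceil300mAB\Delta\rceil$. Then
\begin{equation}\label{eq:side}
3Aw\Delta\le1/(50m).
\end{equation}
Divide each cell into small cubes of side $w/M^2$. Moving every profile within its small cube changes any log-likelihood by at most $M\Delta Aw/M^2\le1/(300M)$. At this cost we replace each profile by the lower corner of its small cube. We can then write
\[
\theta_j=c_j+w\xi_j/M^2,\qquad\xi_j\in\{0,\ldots,M^2-1\}^D,
\]
where $c_j$ is the lower corner of a cell.

\emph{Step 2: matching moments.} Let $k=\lceil2\log M\rceil$. The moments of a cell $c$ are the integers $\sum_{j:\,c_j=c}\xi_j^\nu$, for multi-indices $\nu$ with $0\le|\nu|\le k$. There are $r\le(k+1)^D$ of them. We reduce the number of distinct offsets $\xi_j$ by the pigeonhole argument of Eisenbrand and Shmonin (2006).

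Suppose that a cell contains $\ell>r(2k+2)\log_2M$ distinct offsets. The $2^\ell$ subsets of these offsets have at most $(M^{2k+1}+1)^r\le M^{(2k+2)r}$ different moment vectors. Two subsets therefore have the same moments. After removing their intersection they are disjoint. They have the same size, by the moment $\nu=0$, and so both are nonempty. Let $\mu$ be the smallest multiplicity of an offset in the first subset. Remove $\mu$ copies of each offset in the first subset, and add $\mu$ copies of each offset in the second. This preserves the moments and reduces $\ell$.

Repeating in every cell gives a configuration $\bt^\circ$ with the same moments and at most
\[
T_0=r_0^D(k+1)^D(2k+2)\log_2M
\]
distinct rows. The cell counts are unchanged, so we may order the rows such that $\theta_j^\circ$ lies in the cell with corner $c_j$.

\emph{Step 3: comparing likelihoods.} Group the permutations $\tau$ according to the map $v\mapsto c_{\tau(v)}$. Each group is a set $\Omega$ of colour-preserving bijections, with cells as colours. The groups are the same for $\bt$ and $\bt^\circ$, so it suffices to compare the average likelihoods over one group. For complex $|z|\le3$, define
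\[
h_a^z(\tau)=\varphi_a\big((c_{\tau(v)}+zw\xi_{\tau(v)}/M^2)_{v\in a}\big)-\varphi_a\big((c_{\tau(v)})_{v\in a}\big),\qquad
Z(z)=\frac1{|\Omega|}\sum_{\tau\in\Omega}\exp\sum_ah^z_a(\tau),
\]
where $v\in a$ runs over the objects in observation $a$. The average likelihood is $Z(1)$ times a factor that does not depend on the offsets.

Regularity gives $\|h_a^z\|_\infty\le3Aw$. By \eqref{eq:side} and Lemma \ref{lem:zero}, $Z$ has no zero in $|z|\le3$. Also $Z(0)=1$ and $\log|Z(z)|\le M/100$. We may therefore expand $\log Z(z)=\sum_{i\ge1}\lambda_iz^i$. Carath\'eodory's inequality for a function with real part bounded above gives $|\lambda_i|\le2(M/100)3^{-i}$. Hence $\sum_{i>k}|\lambda_i|\le1/(100M)$.

The coefficient of $z^i$ in $Z$ is the average over $\Omega$ of a polynomial of degree $i$ in $(\xi_{\tau(v)})_v$. The coefficients of this polynomial depend only on the data and the group. The average of a monomial factorises over cells. Within a cell, it is a multiple of a sum $\sum\xi_{j_1}^{\nu_1}\cdots\xi_{j_b}^{\nu_b}$ over distinct indices, and the multiplier depends only on $b$ and the cell count. Inclusion--exclusion over coinciding indices expresses this sum through moments of order at most $i$.

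It follows that $\bt$ and $\bt^\circ$ give the same Taylor coefficients of $Z$ up to order $k$, and hence the same $\lambda_1,\ldots,\lambda_k$. Their values of $\log Z(1)$ differ by at most $1/(50M)$. Together with Step 1, this proves \eqref{eq:compress}.

\emph{Step 4: prior mass.} Let the distinct rows of $\bt^\circ$ have multiplicities $M_1,\ldots,M_\ell$, where $\ell\le T_0$. There are $M!/\prod_bM_b!$ distinct rearrangements of its rows. For each rearrangement, consider the event that a draw from $\Pi$ has the same pattern of ties and has each row in the same small cube. These events are disjoint. By the definition of $\Pi$, each has probability
\[
\frac{\prod_b(M_b-1)!}{M!}(r_0M^2)^{-D\ell}.
\]
Restricting the integral $Q_\D$ to these events and using Step 1 gives
\[
Q_\D\ge e^{-1}\{M(r_0M^2)^D\}^{-T_0}\bar\Lik_\D(\bt^\circ).
\]
With \eqref{eq:compress}, the left side of \eqref{eq:dominate} is at most $2+CDT_0\log(M\Delta)$. Since $D\le2^D$, this is at most $T\log(M\Delta)$ for a suitable constant in $T$.
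\end{proof}

\subsection{Held-out regret}
We use the chain rule for Kullback--Leibler divergence, as in Yang and Barron (1999), and then average over the Poisson sample size.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\D_n$ consist of the secondary data and exactly $n$ primary comparisons. Put
\[
\mathcal K(n)=\Eb\log\{\bar\Lik_{\D_n}(\bt^*)/Q_{\D_n}\}.
\]
This is a Kullback--Leibler divergence, so it is nonnegative. The ratios $\bar\Lik_{\D_{n+1}}(\bt^*)/\bar\Lik_{\D_n}(\bt^*)$ and $Q_{\D_{n+1}}/Q_{\D_n}$ are the probabilities that Algorithms \ref{alg:oracle} and \ref{alg:dp} assign to the next outcome. By \eqref{eq:id1},
\[
\rho_n=\mathcal K(n+1)-\mathcal K(n)\ge0.
\]
Thus $\sum_{n<2n_0}\rho_n\le\mathcal K(n')$, where $n'=\lceil2n_0\rceil$.

In $\D_{n'}$, the number of comparisons involving a given object is the sum of a binomial and an independent Poisson variable, with total mean at most $6d$. Take $\Delta=12d+10\log M$. By Chernoff's inequality and a union bound, no object exceeds $\Delta$ comparisons, except with probability $M^{-9}$. Outside this exceptional event we use \eqref{eq:dominate}.

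On the exceptional event, the log-ratio is at most $2B|\D_{n'}|$, because $\sigma(2B)/\sigma(-2B)=e^{2B}$. Since $\E|\D_{n'}|^2\le CM^4$, the Cauchy--Schwarz inequality bounds its contribution by a constant. Hence $\mathcal K(n')\le K_M/2$ when $C_0$ is large.

Finally, a Poisson variable $N$ with mean $n_0\ge1$ satisfies $\max_n\mathbb P(N=n)\le n_0^{-1/2}$ and $\mathbb P(N\ge2n_0)\le1/n_0$. As $\rho_n\le2B$, the regret is
\[
\sum_n\mathbb P(N=n)\rho_n\le\frac{K_M}{2\sqrt{n_0}}+\frac{2B}{n_0}\le\frac{K_M}{\sqrt{n_0}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By analyticity and compactness, there is an $A$ such that every $\log\psi_\zeta(y\mid\cdot)$ is $A$-regular, bounded in modulus by $A$ and $A$-Lipschitz in $\zeta$. Restrict $\zeta$ to within $(M\Delta)^{-1}$ of $\zeta^*$. This set has prior mass at least $(M\Delta)^{-C}$. On it, the log-likelihood of at most $M\Delta$ answers changes by at most $A$. Hence \eqref{eq:dominate} still holds, with a larger constant.

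Repeat the preceding proof with respondents in place of primary comparisons, $A$ in place of $2B$, and $\Delta=6mn/M+10\log M$. This bounds the expected divergence between the two predictive distributions of a whole answer. Applying a function to the answer cannot increase the divergence.
\end{proof}

\subsection{Squared error}
Define the winning probability of object $j$ against a uniform opponent, and its moments, by
\[
F_j(\bt)=\frac1M\sum_lp_{jl}(\bt),\qquad\mu_i(\bt)=\frac1M\sum_jF_j(\bt)^i.
\]
The value $\mu_i^*=\mu_i(\bt^*)$ does not change when rows are permuted. We first show that the two posteriors nearly agree on powers of $F_j$. We then approximate $\alpha_j$ by a polynomial in $F_j$.

\begin{lemma}\label{lem:stars}
Let $n_0\ge M$, $\varepsilon=K_M/\sqrt{n_0}$ and $\eta_k=(2k+1)^{k+1}\sqrt\varepsilon$. For $0\le i\le k$,
\[
\frac1M\sum_j\Eb\big|\langle F_j^i\rangle_\Pi-\langle F_j^i\rangle_*\big|\le\eta_k,\qquad\Eb\langle(\mu_i-\mu_i^*)^2\rangle_\Pi\le3\eta_k.
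\]
\end{lemma}
\begin{proof}
Let $J$ and $J'$ be independent uniform objects, and let $i'\in\{0,i\}$. Append to the data $i$ primary comparisons with first object $J$, followed by $i'$ with first object $J'$. All opponents are independent and uniform. Under either posterior, $\langle F_J^iF_{J'}^{i'}\rangle$ is the predictive probability that the first object wins every appended comparison, averaged over the opponents.

Couple the two predictive distributions one outcome at a time. This bounds
\begin{equation}\label{eq:twostar}
\Eb\big|\langle F_J^iF_{J'}^{i'}\rangle_\Pi-\langle F_J^iF_{J'}^{i'}\rangle_*\big|
\end{equation}
by a sum of at most $2k$ terms. Each term is the expectation of $|\hat p-p^\orc|$ at the next appended pair. Both predictions are computed from the data enlarged by the preceding appended comparisons, whose outcomes follow the shuffled true parameter.

The number $N_j$ of primary comparisons with first object $j$ is Poisson with mean $d_0=n_0/M\ge1$, independently over $j$. Appending $u$ such comparisons changes the law of the unordered data by the density $N_j(N_j-1)\cdots(N_j-u+1)/d_0^u$. Its second moment is
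\[
\sum_{b=0}^u\binom ub^2b!\,d_0^{-b}\le(1+u)^u.
\]
Given $J$ and $J'$, the density of each enlarged data set thus has second moment at most $(2k+1)^{2k}$. Under the original law, the next pair is uniform and independent of the data. Theorem \ref{thm:upper}, Equation \eqref{eq:id1} and Pinsker's inequality give $\Eb(\hat p_{JL}-p_{JL}^\orc)^2\le\varepsilon$. By the Cauchy--Schwarz inequality, each term is at most $(2k+1)^k\sqrt\varepsilon$. Hence \eqref{eq:twostar} is at most $\eta_k$.

The case $i'=0$ is the first claim. Averaging over $J$ and $J'$ gives $\Eb|\langle\mu_i\rangle_\Pi-\mu_i^*|\le\eta_k$ and $\Eb|\langle\mu_i^2\rangle_\Pi-(\mu_i^*)^2|\le\eta_k$. Since $0\le\mu_i^*\le1$, the second claim follows.
\end{proof}

\begin{lemma}\label{lem:poly}
For every $k\ge1$ there is a polynomial $f_k$, depending on $\bt^*$, with degree at most $k$ and coefficients bounded by $C^k$, such that for all $\bt\in\X^M$,
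\[
\frac1M\sum_j\{\alpha_j-f_k(F_j)\}^2\le Ce^{-ck}+C^k\sum_{i\le k}(\mu_i-\mu_i^*)^2.
\]
\end{lemma}
\begin{proof}
Let $G(x)=M^{-1}\sum_l\sigma(x-\alpha_l^*)$ and $f=G^{-1}$, so that $f(F_j(\bt^*))=\alpha_j^*$. Every $F_j$ lies in $I=[\sigma(-2B),\sigma(2B)]$, and $f(I)\subseteq[-4B,4B]$.

The function $G$ is holomorphic and bounded by one on $|\mathrm{Im}\,x|\le1$. Also $G'\ge\sigma'(6B)$ on $[-4B,4B]$. By the inverse function theorem, $f$ extends to a complex neighbourhood of $I$ that depends only on $B$, with $|f|\le C$ and $|\mathrm{Im}\,f|\le1$. The functions $f$ and $\sigma(x-f(\cdot))$, for $x\in\mathbb R$, are therefore holomorphic and uniformly bounded there.

By Bernstein's approximation theorem, each of these functions is within $Ce^{-ck}$ on $I$ of a polynomial of degree at most $k$. Such a polynomial is bounded on $I$, so its coefficients are at most $C^k$. Consequently, each of these functions $g$ satisfies
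\[
\Big|\frac1M\sum_lg(F_l(\bt))-\frac1M\sum_lg(F_l(\bt^*))\Big|\le\omega:=Ce^{-ck}+C^k\sum_{i\le k}|\mu_i-\mu_i^*|.
\]
Put $\beta_j=f(F_j(\bt))$. Taking $g=f$ shows that the mean of $\bm\beta$ is at most $\omega$ in modulus. Taking $g=\sigma(\beta_j-f(\cdot))$ and using $G(\beta_j)=F_j(\bt)$ gives
\[
\Big|\frac1M\sum_l\{\sigma(\beta_j-\beta_l)-\sigma(\alpha_j-\alpha_l)\}\Big|\le\omega\qquad\text{for all }j.
\]
By the mean value theorem, these sums form the vector $\bm H(\bm\beta-\ba)$. Here $\bm H$ is a Laplacian of the complete graph, with symmetric weights at least $\sigma'(8B)/M$. Its eigenvalues on centred vectors are at least $\sigma'(8B)$. Hence $\|\bm\beta-\ba\|_2\le C\sqrt M\omega$. It remains to let $f_k$ be the polynomial approximating $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:l2}]
Write $\hat\alpha_j-\alpha_j^\orc$ as
\[
\langle\alpha_j-f_k(F_j)\rangle_\Pi-\langle\alpha_j-f_k(F_j)\rangle_*+\{\langle f_k(F_j)\rangle_\Pi-\langle f_k(F_j)\rangle_*\}.
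\]
For the first two terms, use Jensen's inequality, Lemma \ref{lem:poly} and the second bound in Lemma \ref{lem:stars}. For the last term, use the first bound in Lemma \ref{lem:stars} and $0\le F_j\le1$. This gives
\[
\frac1M\Eb\|\hat\ba-\ba^\orc\|_2^2\le Ce^{-ck}+C^k(2k+1)^{k+1}M^{-1/8}.
\]
For $k=\lceil\log M/(32\log\log M)\rceil$, the second term is $O(M^{-1/16})$. Equation \eqref{eq:id2} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:trans} and \ref{cor:nonlinear}]
The estimators in Corollary \ref{cor:trans} are equivariant, so Theorem \ref{thm:l2} applies directly.

For Corollary \ref{cor:nonlinear}, let $G_s(x)=M^{-1}\sum_l\sigma(x-\theta^*_{ls})$. The number of comparisons on attribute $s$ that $j$ wins as first object is Poisson with mean $(n_s/M)G_s(\theta^*_{js})$. Divide this count by $n_s/M$, project it onto $G_s([-B,B])$ and apply $G_s^{-1}$. Since $G_s'\ge\sigma'(2B)$ on $[-B,B]$, the result $\tilde\theta_{js}$ has mean squared error at most $CM/n_s$. For fixed $\bt^*$, the estimator $f(\tilde\theta_{j1},\ldots,\tilde\theta_{jS})$ is equivariant. Minkowski's inequality bounds its risk by the first two terms in the corollary, and Theorem \ref{thm:l2} applies.
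\end{proof}

\subsection{Lower bounds}
The proof of Theorem \ref{thm:lower} has two parts. We first construct a parameter for which the oracle posterior jumps within a window of $O(\sqrt M)$ comparisons. This resembles the all-or-nothing transitions of sparse regression (Reeves et al., 2019). We then perturb the posterior by a weak attribute, in the spirit of the random perturbations of Aizenman and Contucci (1998). All constants in this subsection are absolute.

Let $q$ be a large constant. Fix an assignment $t^*\in[q]^M$ of types to objects that uses every type $\lfloor M/q\rfloor$ or $\lceil M/q\rceil$ times. Let $\Omega$ be the set of its rearrangements. Take one attribute for each of the $2^q$ functions $\chi:[q]\to\{-1,1\}$. On that attribute, type $i$ has log-worth $\frac12\chi(i)\log3$. Under an assignment $t$, the outcome of the comparison $a=(j,l,\chi)$ has mean
\[
\phi_a(t)=\{\chi(t_j)-\chi(t_l)\}/4.
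\]
Consider a sequence of independent uniform comparisons $a_i$ with outcomes $y_i$. Let $\Cov_N$ be the posterior covariance after $N$ of them, under the uniform prior on $\Omega$. For independent uniform $a$ and $b$, define
\[
\Gamma_N=\E\{\Cov_N(\phi_a,\phi_b)^2\}.
\]
By symmetry, we may compute $\Gamma_N$ with the truth fixed at $t^*$.

\begin{lemma}\label{lem:jump}
There is a $q$ such that, for all large $M$, some integer $N^*\in[M,CM]$ satisfies
\[
\sum_{|N-N^*|\le C\sqrt M}\Gamma_N\ge c.
\]
\end{lemma}
\begin{proof}
Put $\psi_i(t)=1+y_i\phi_{a_i}(t)\in[\frac12,\frac32]$ and $L_N(t)=\prod_{i\le N}\psi_i(t)$. Let $A(t)=\{j:t_j\ne t_j^*\}$ and $x(t)=|A(t)|/M$. Define
\[
\kappa(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}.
\]
Set $c_1=\kappa(1/4)$, $c_2=\kappa(1/2)/2$ and $\gamma=c_2-2c_1$. The series shows that $\gamma>0$. Fix $\epsilon\in(0,10^{-3}]$ with $(1-\epsilon)(c_2+\gamma/4)\ge c_2+\gamma/8$, and put $\delta=\epsilon\gamma/8$. We take $q$ large in terms of these constants and set
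\[
N_1=\lceil M\log q/(c_2+\gamma/4)\rceil.
\]
Thus $N_1/M$ is a large constant. Let $Z_N^{\rm near}$, $Z_N^{\rm mid}$ and $Z_N^{\rm far}$ be the sums of $L_N(t)$ over those $t\in\Omega$ with $x(t)\le\epsilon$, $\epsilon<x(t)\le1/2$ and $x(t)>1/2$, respectively. Let $Z_N$ be their total, and put $X_N=\log(Z_N^{\rm near}/Z_N^{\rm far})$.

\emph{Step 1: with probability $1-o(1)$, $Z_N^{\rm mid}\le Z_N^{\rm near}$ for all $N\ge N_1$.} For $A\subseteq[M]$ and $a_i=(j,l,\chi)$, define
\[
\psi_i^A=1+\frac{y_i}4\{\chi(t_j^*)1_{j\notin A}-\chi(t_l^*)1_{l\notin A}\}.
\]
The event $t_j^*=t_l^*$ has probability at most $2/q$. Outside it, the mean of $\log\psi_i^A$ given $(j,l)$ is $c_2$, $c_1$ or $0$, according as $A$ contains none, one or both of $j$ and $l$. For $|A|=xM$, it follows that
\[
\E\log\frac{\psi_i(t^*)}{\psi_i^A}=x\{c_2+(1-x)\gamma\}+O(1/q).
\]
If $\epsilon<x\le1/2$, this is at least $x(c_2+\gamma/4)+2\delta-O(1/q)$. Also $Nx(c_2+\gamma/4)\ge|A|\log q$ for $N\ge N_1$. Hoeffding's inequality therefore gives
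\begin{equation}\label{eq:density}
\prod_{i\le N}\psi_i^A\le q^{-|A|}e^{-\delta N}L_N(t^*),
\end{equation}
except with probability $e^{-c\delta^2N}$, where $c$ does not depend on $q$. For large $q$, a union bound makes \eqref{eq:density} hold for all such $A$ and all $N\ge N_1$, with probability $1-o(1)$.

Now fix $t\in\Omega$. Except with probability $4/q$, the pair $(j,l)$ satisfies $t_j\ne t_l^*$ and $t_l\ne t_j^*$. For such a pair, if $j\in A(t)$, then $\chi(t_j)$ is a fair sign independent of $(\chi(t_j^*),\chi(t_l^*),y_i)$. The same holds for $l$. Hence $\psi_i(t)/\psi_i^{A(t)}$ has conditional mean one. This ratio never exceeds $3$, so its mean is at most $1+8/q$. At most $q^{|A|}$ assignments have $A(t)=A$. Therefore
\[
V_N:=\sum_{t\in\Omega}q^{-|A(t)|}\prod_{i\le N}\frac{\psi_i(t)}{\psi_i^{A(t)}}
\quad\text{satisfies}\quad\E V_N\le2^Me^{8N/q}.
\]
For large $q$, Markov's inequality and a union bound give $V_N\le e^{\delta N}$ for all $N\ge N_1$, with probability $1-o(1)$. By \eqref{eq:density}, we then have $Z_N^{\rm mid}\le e^{-\delta N}V_NL_N(t^*)\le Z_N^{\rm near}$.

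\emph{Step 2: with probability $1-o(1)$, $X_{N_1}\le-M$.} Each ratio $L_{N_1}(t)/L_{N_1}(t^*)$ has mean one, and $\E\log\psi_i(t^*)\le c_2$. Markov's inequality and the law of large numbers give, with probability $1-o(1)$,
\[
\log Z_{N_1}^{\rm near}\le2M+\epsilon M\log q+N_1(c_2+\gamma/16).
\]
The ratio $Z_{N_1}/|\Omega|$ is the density of the outcomes under the uniform prior, relative to fair coins. Its law is the same under every $t\in\Omega$. It is therefore below $e^{-M}$ with probability at most $e^{-M}$. Since $|\Omega|\ge q^Me^{-M}$ for large $M$, the choice of $\epsilon$ gives, with probability $1-o(1)$,
\[
\log(Z_{N_1}^{\rm near}/Z_{N_1})\le4M-\gamma N_1/16+O(1)\le-2M.
\]
By Step 1, $Z_{N_1}^{\rm far}\ge Z_{N_1}/2$, and the claim follows. We now fix $q$.

\emph{Step 3: the location of the crossing.} All assignments in $\Omega$ have the same type counts. Averaging over a uniform $a$ therefore gives
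\begin{equation}\label{eq:overlap}
\E_a\big[\phi_a(t^*)\{\phi_a(t^*)-\phi_a(t)\}\big]=x(t)/8.
\end{equation}
Let $\phi^{\rm far}$ and $\phi^{\rm near}$ be the posterior means of $\phi$ restricted to the two sets. The conditional mean of $X_{N+1}-X_N$ is
\[
\E_a\kl\Big(\frac{1+\phi_a(t^*)}2,\frac{1+\phi_a^{\rm far}}2\Big)-\E_a\kl\Big(\frac{1+\phi_a(t^*)}2,\frac{1+\phi_a^{\rm near}}2\Big).
\]
By \eqref{eq:overlap} and $|\phi_a|\le1/2$, we have $\E_a\{\phi_a(t^*)-\phi_a^{\rm far}\}^2\ge1/64$. The first term is thus at least $1/128$. By convexity, the second is at most $2\epsilon\log3\le1/256$. Hence $\E X_N$ increases by at least $1/256$ at each step. Also $|X_{N+1}-X_N|\le\log3$ and $X_0\ge-M\log q$.

Changing one observation changes $X_N$ by at most $2\log3$. The Efron--Stein inequality gives $\operatorname{Var}X_N\le CN$. With Step 2, this implies $\E X_{N_1}\le-M/2$ for large $M$.

Let $N^*$ be the first $N$ with $\E X_N\ge0$. Then $N_1+M/3\le N^*\le CM$. For $W=\lceil C'\sqrt M\rceil$ with $C'$ large, Chebyshev's inequality gives $X_{N^*-W}<0<X_{N^*+W}$ with probability at least $3/4$. On this event, some $N$ with $|N-N^*|\le W$ satisfies $|X_N|\le\log3$.

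\emph{Step 4: covariance at the crossing.} At such an $N$, on the event of Step 1, the near and far sets each have posterior probability at least $1/7$. The posterior variance of $x(t)/8$ is then at least an absolute constant. By \eqref{eq:overlap}, this variance equals
\[
\E_{a,b}\{\phi_a(t^*)\phi_b(t^*)\Cov_N(\phi_a,\phi_b)\}\le\{\E_{a,b}\Cov_N(\phi_a,\phi_b)^2\}^{1/2}.
\]
Thus $\sum_{|N-N^*|\le W}\E_{a,b}\Cov_N(\phi_a,\phi_b)^2\ge c$ with probability at least $1/2$. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $S_0=2^q$ and $n=N^*/2^q$. The comparisons on the $2^q$ attributes above form a data set $\D'$ whose size is Poisson with mean $N^*$. By Stirling's formula, each size in the window of Lemma \ref{lem:jump} has probability at least $cM^{-1/2}$.

Write $\langle\cdot\rangle$ and $\Cov$ for the posterior mean and covariance on $\Omega$ given $\D'$. Lemma \ref{lem:jump} and averaging over attributes show that there are two attributes $\chi_0$ and $\chi_1$, possibly equal, with
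\begin{equation}\label{eq:gamma}
\E\{\Cov(\phi_a,\phi_b)^2\}\ge cM^{-1/2}.
\end{equation}
Here $a$ is a uniform comparison on $\chi_0$ and $b$ is an independent uniform comparison on $\chi_1$. Make $\chi_0$ the primary attribute.

Since $S+1>2^q$, at least one attribute is unused. Under hypothesis $H_0$, all unused attributes have zero log-worths. Under $H_1$, one of them instead gives type $i$ the log-worth $\chi_1(i)\operatorname{artanh}(\lambda/2)$, where $\lambda=n^{-1/2}$. Its outcomes then have means $\lambda\phi_b(t)$. Under both hypotheses, $t$ is uniform on $\Omega$.

Condition on $\D'$, on the test comparison $a$ and on the pairs $b_1,\ldots,b_N$ compared on this extra attribute. Let $\E_0$ average over its outcomes $y_i$ as independent fair signs, which is their law under $H_0$. Define
\[
Z=\Big\langle\prod_i(1+\lambda y_i\phi_{b_i})\Big\rangle,\qquad
U=\Big\langle(\phi_a-\langle\phi_a\rangle)\prod_i(1+\lambda y_i\phi_{b_i})\Big\rangle.
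\]
Then $Z$ is the density of the outcomes under $H_1$. The oracle predicts the mean $\langle\phi_a\rangle$ under $H_0$ and the mean $\langle\phi_a\rangle+U/Z$ under $H_1$. If a predictor reports the mean $\langle\phi_a\rangle+z$, Pinsker's inequality bounds the sum of its two conditional regrets from below by
\begin{equation}\label{eq:twopoint}
\frac12\E_0\{z^2+Z(z-U/Z)^2\}\ge\frac12\E_0\frac{U^2}{Z(1+Z)}.
\end{equation}

The part of $U$ that is linear in the signs is $U_1=\lambda\sum_iy_i\Cov(\phi_a,\phi_{b_i})$. Put $v=\E_0U_1^2$. Orthogonality gives $\E_0UU_1=v$, and $\E_0U_1^4\le3v^2$. If $N\le2n$, Jensen's inequality gives $\E_0Z^4\le(1+2\lambda^2)^N\le e^4$. Applying the Cauchy--Schwarz inequality twice,
\[
v^2\le\E_0\frac{U^2}{Z(1+Z)}\cdot\E_0\{U_1^2Z(1+Z)\}\le Cv\,\E_0\frac{U^2}{Z(1+Z)}.
\]
For $N\le2n$, the right side of \eqref{eq:twopoint} is therefore at least $cv=cn^{-1}\sum_i\Cov(\phi_a,\phi_{b_i})^2$.

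Now remove the conditioning. For large $M$, $\E(N1_{N\le2n})\ge n/2$. By \eqref{eq:id1} and \eqref{eq:gamma}, the regret averaged over the two hypotheses and over $\Omega$ is at least $cM^{-1/2}$. The supremum over parameters is at least this average.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:many}]
Draw independent fair signs $\chi_{js}$ and set $\theta^*_{js}=\frac12\chi_{js}\log3$. Let $H$ be the expected log-loss of the true probabilities.

With probability at least $(1-1/M)e^{-2}$, the test pair $(j,l)$ has $j\ne l$ and object $j$ has no primary comparison. In that case $\chi_{j0}$ is independent of the data and of $\chi_{l0}$. The mean $(\chi_{j0}-\chi_{l0})/4$ of the test outcome then has conditional variance at least $1/16$. By Pinsker's inequality, every predictor has average risk at least $H+c$.

Let $Y_{js}$ be the sum of the outcomes on attribute $s$ with first object $j$, and put $T_{ji}=\sum_{s\ge1}\chi_{is}Y_{js}$. The summands are independent over $s$ and have mean $(1_{i=j}-1/M)/4$. Each is bounded in modulus by a Poisson variable with mean one. If $S\ge C\log M$, Bernstein's inequality and a union bound give $T_{jj}>T_{ji}$ for all $i\ne j$, with probability $1-o(1)$.

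For fixed $\bt^*$, consider the rule that gives object $j$ the profile $\theta_i^*$, where $i$ is the smallest maximiser of $T_{ji}$. This rule is equivariant and has bounded loss. It returns the true probabilities with probability $1-o(1)$, averaged over the signs. Hence $\E R^*(\bt^*)\le H+o(1)$, and every predictor has average regret at least $c-o(1)$.
\end{proof}

\end{document}
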